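# The Necessity of Benchmarks and Bridges for Causal Inference on Latent Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Which causal estimands survive a change in the indicators of a latent outcome, and what do additional indicators contribute? We study randomized experiments with a continuous scalar latent outcome and any finite number of bounded, conditionally independent measurements with smooth unknown response distributions. Our main theorem determines the observable content of this model. Near any data-generating process, the only restrictions on the data are one equation for each pair of measurements assumed to have bridge functions. Three results follow. First, we classify the estimands that are comparable across measurement sets. Without bridges they depend on the shared measurements alone, so no nonconstant estimand survives the removal of each indicator in turn. Second, $k$ identified bridges determine the first $k$ moments of each latent potential outcome and no other feature of their distributions. Third, we derive the efficiency bound of the latent outcome model itself. Without auxiliary bridges, no number of indicators improves on the benchmark difference in means. With them, the bound of Fu and Green (2026) is sharp for a binary benchmark, but not in general.

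## 1 Introduction

Many experiments target an attitude, ability, or state of health that is seen only through imperfect indicators. Fu and Green (2026) show that the usual ways of combining such indicators make the causal estimand depend on which ones are collected. Their remedy has two ingredients. A benchmark measurement fixes the scale, and a bridge function gives each other measurement the same conditional mean as the benchmark. The resulting Nonparametric Scaled Index (NSI) has a stable target and can be more precise than the benchmark alone.

Both ingredients are costly. Different studies often share no item, and a bridge between two binary items requires their response curves to be exactly affinely related. One would hope to avoid these costs by using the latent structure itself. If many indicators are independent given one latent variable, and treatment reaches them only through that variable, the model appears heavily overidentified. It might then supply an effect size that needs no benchmark, identify the latent distributions, or improve precision without a bridge.

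This paper shows that, with smooth unknown response distributions, the latent structure does none of these things. Theorem 1 states that every small smooth change in the observed law that respects the pairwise bridge equations is produced *exactly* by a small smooth change in the latent structure. The new structure is still unidimensional, conditionally independent, and treatment invariant. It retains any strict shape restriction, such as monotonicity.

The theorem turns questions about the latent model into questions about freely varying coordinates of the observed law. We use it to find all comparable estimands (Theorem 2), all identified features of the latent distributions (Theorem 3), and the efficiency bound (Theorem 4). In this model, comparability requires shared measurements or bridges, and any first-order gain in precision is due to bridges.

**Related Literature.** The closest work is Fu and Green (2026), which extends the linear analysis of Fu and Green (2025). They characterize when given scoring rules are comparable, show that a benchmark and bridges suffice, and derive the efficiency bound of a chosen system of moment equations. We prove converses that cover arbitrary estimands, and we determine the complete system of equations. Lord's (1980) theorem on test equating and the scale sensitivity documented by Bond and Lang (2013) are earlier warnings of a similar kind.

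Suppes and Zanotti (1981) observe that conditional independence given an unrestricted latent variable is vacuous. Holland and Rosenbaum (1986) show that adding unidimensionality and monotonicity yields inequalities. Evans (2018) and Chen and Xie (2025) identify the observable content of models whose hidden variables are unrestricted. For binary items with a parametric link, Cui and Xu (2026) show that changes in item parameters can be offset by changes in the latent distribution. Our problem requires matching a possibly infinite-dimensional law with one scalar latent variable while preserving the bridges. The device of storing an error in products of rapid oscillations comes from Nash (1954). Our efficiency analysis uses the local overidentification framework of Chen and Santos (2018). Section 6.2 discusses spectral identification results.

## 2 Framework

Treatment $Z\in\{0,1\}$ is randomized with known probability $\pi\in(0,1)$. The latent potential outcomes are $\eta(0)$ and $\eta(1)$, and $\eta=\eta(Z)$. We observe independent copies of $(Z,Y_1,\dots,Y_J)$. Write $Y_M=(Y_j)_{j\in M}$, and let $\tau=\mathbb E[\eta(1)-\eta(0)]$ be the average latent treatment effect.

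**Assumption 1 (Smooth valid measurement system).** Each $\eta(z)$ has a density $f_z$ on a compact interval $\mathcal A$. Each $Y_j$ takes values in a finite set or a compact interval, equipped with its uniform probability measure $\nu_j$. Given $Z$ and $\eta=x$, the measurements are independent with densities $q_j(y\mid x)$. All $f_z$ and $q_j$ are strictly positive and jointly $C^\infty$ in their continuous arguments.

The observed conditional density is therefore

$$p(y\mid z)=\int_{\mathcal A}f_z(x)\prod_{j=1}^Jq_j(y_j\mid x)\,dx.\tag{1}$$

Let $\mathcal S\subseteq\{1,\dots,J\}$ be the possibly empty set of measurements for which a bridge is assumed, and let $k=|\mathcal S|$.

**Assumption 2 (Bridges).** For each $j\in\mathcal S$ there is $\phi_j\in\mathcal F_j$ such that

$$\mathbb E[\phi_j(Y_j)\mid\eta]=\eta.\tag{2}$$

The class $\mathcal F_j$ consists of one known smooth function, of all strictly increasing affine functions, or of all smooth functions.

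A benchmark is a measurement with the known bridge $\phi_1(y)=y$. The case $\mathcal S=\{1\}$ thus only sets the scale. NSI assumes a bridge for every measurement, and affine bridges give the linear measurement model.

A *structure* is a tuple $\theta=(f,q,\phi)$ satisfying both assumptions, and $p_\theta$ denotes (1). The set $\Theta$ of structures, like every space of smooth functions below, carries the topology of uniform convergence of each derivative. A *model* is any nonempty open set $\mathcal U\subseteq\Theta$.

This definition accommodates strong prior information. A model may require positive slopes for all item curves, high reliability, strict bounds on finitely many derivatives, or closeness to a given logistic item response model.

## 3 Illustration: A Valid System That Mimics a Direct Effect

Consider $J$ binary items with increasing affine response curves $r_j(x)\in(0,1)$ and positive affine latent densities. Let $L$ be the Legendre polynomial of degree $J+1$ on $\mathcal A$, scaled so that $\int L^2=1$. Replace $r_1$ by $r_1+\epsilon L$ and $f_1$ by $f_1+\epsilon L$. For small $\epsilon$, Assumption 1 still holds and every curve is still increasing.

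Let $Q(x)$ be the conditional probability of a response pattern on items $2,\dots,J$. It is a polynomial of degree at most $J-1$. Every term of (1) that is linear in $\epsilon$ vanishes by orthogonality. Hence the control arm is unchanged, as is the law of $(Z,Y_2,\dots,Y_J)$. In the treated arm, however, the probability of the pattern together with $Y_1=1$ rises by $\epsilon^2\int L^2Q$.

The effect on the first item has increased by $\epsilon^2$, and no other item has responded. The data look as though treatment acts directly on one item, although it does not. The next section shows that this mechanism is general.

## 4 Observable Content of the Latent Outcome Model

For distinct $j,l\in\mathcal S$, let $W_{jl}$ contain $Z$ and every measurement except $Y_j$ and $Y_l$. Assumptions 1 and 2 imply the *pairwise bridge equations*

$$\mathbb E[\phi_j(Y_j)-\phi_l(Y_l)\mid W_{jl}]=0,\qquad j,l\in\mathcal S,\ j\ne l.\tag{3}$$

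Call $(\phi,p)$ *compatible* if each $\phi_j\in\mathcal F_j$ and $p$ is a smooth positive conditional density satisfying (3).

**Theorem 1 (The bridge equations are the only local restrictions).** *The map $\theta\mapsto(\phi,p_\theta)$ from $\Theta$ to the set of compatible pairs is continuous and open. Thus, for every model $\mathcal U$ and every $\theta\in\mathcal U$, each compatible pair sufficiently close to $(\phi,p_\theta)$ is generated exactly by a structure in $\mathcal U$.*

No rank condition is needed, and there are no exceptional structures. The proof expands the desired change in $p$ into products of functions of single measurements. Each product receives its own short interval of latent values. There the response distributions oscillate in patterns that are invisible alone, and the latent density is correlated with the product of those patterns. All proofs appear in the Supplementary Information.

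When $k\le1$, system (3) is empty. Every sufficiently small smooth direct effect or dependence among errors is then observationally equivalent to a valid system. Equality tests of a latent outcome model, such as that of VanderWeele and Vansteelandt (2022), must draw their restrictions from further assumptions, such as linearity. Without shape restrictions, the conclusion is global.

**Proposition 1 (Global representation).** *If $\mathcal S=\emptyset$, every smooth positive conditional density equals $p_\theta$ for some $\theta\in\Theta$.*

## 5 Comparability Across Measurement Sets

Let $\mathcal B$ be a nonempty collection of measurement sets. Each set lists all measurements used in one analysis, including any benchmark. An *estimand* is any function $\Gamma:\mathcal U\to\mathbb R$.

**Definition 1.** An estimand is *identified from $M$* if it takes the same value at any two structures in $\mathcal U$ with the same law of $(Z,Y_M)$. It is *comparable* if it is identified from every $M\in\mathcal B$.

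If scoring rules fitted to the different sets are measurement-set comparable in the sense of Fu and Green, their common target satisfies Definition 1. The definition also covers estimands that do not come from scores, and it requires no continuity. Define

$$C=\bigcap_{M\in\mathcal B}M,\qquad \kappa=\min_{M\in\mathcal B}\big|(\mathcal S\cap M)\setminus C\big|.$$

Here $C$ contains the shared measurements, and $\kappa$ is the smallest number of unshared bridged measurements in any set. A statement holds *locally* if it holds on some neighborhood of each structure in $\mathcal U$.

**Theorem 2 (Classification of comparable estimands).**

*(i) Every comparable estimand is locally a function of*

- *the law of $(Z,Y_C)$,*
- *the bridges $\phi_j$ for $j\in\mathcal S\cap C$, and*
- *the regressions $\mathbb E[\eta^\ell\mid Z,Y_C]$ for $1\le\ell\le\kappa$.*

*(ii) If each $M\in\mathcal B$ identifies the bridges of its own measurements, every function of these objects is comparable.*

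Part (ii) rests on a familiar identity. For $L\subseteq\mathcal S$ disjoint from $T$,

$$\mathbb E\Big[\prod_{j\in L}\phi_j(Y_j)\,\Big|\,Z,Y_T\Big]=\mathbb E[\eta^{|L|}\mid Z,Y_T].\tag{4}$$

Part (i) says that unshared measurements contribute nothing beyond this identity and the bridges.

**Corollary 1 (A benchmark is necessary).** *Let $\mathcal S=\emptyset$. Every comparable estimand is locally a function of the law of $(Z,Y_C)$. If $C=\emptyset$ and $\mathcal U$ is connected, it is constant. If $\mathcal U=\Theta$, an estimand is comparable if and only if it is globally a function of the law of $(Z,Y_C)$.*

For example, the model in which every item mean has positive slope is convex, hence connected. Take $\mathcal B$ to be the $J$ sets obtained by deleting one item. Then $C=\emptyset$, so no nonconstant estimand is robust to the loss of an arbitrary single item, however long the battery.

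Bridges offer a limited way around this conclusion. Let $\eta^\circ=\{\eta-\mathbb E\eta(0)\}/\operatorname{sd}\{\eta(0)\}$.

**Corollary 2 (Comparability without a benchmark).** *Suppose $C=\emptyset$ and no bridge is known.*

*(i) If $\kappa\le1$, every comparable estimand is locally constant wherever $\tau\neq0$.*

*(ii) If $\kappa\ge2$, every comparable estimand is locally a function of the first $\kappa$ moments of $\eta^\circ$ in each arm. If the bridges are affine and $\tau\ne0$ on $\mathcal U$, every such function is comparable.*

For $\kappa=2$, only two quantities remain. They are the standardized latent effect $\tau/\operatorname{sd}\{\eta(0)\}$ and the ratio of the two latent variances. The first is the effect size corrected for attenuation in the manner of Spearman (1904).

## 6 Nonparametric Identification

### 6.1 Each bridge identifies one moment

Now suppose that all $J$ measurements are observed. By (4), identified bridges determine the first $k$ moments of each latent potential outcome, as in true-score theory (Lord, 1965). The next theorem shows that nothing further is determined.

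**Theorem 3 (Identified features of the latent distributions).** *Let $\mathcal U$ be any model.*

*(i) Fix $\theta\in\mathcal U$ and $K>k$. Among structures in $\mathcal U$ with the same bridges and observed law as $\theta$, the vector*
$$\big(\mathbb E[\eta(z)^\ell]:\ z=0,1,\ k<\ell\le K\big)$$
*takes every value in a neighborhood of its value at $\theta$.*

*(ii) Every identified estimand that depends only on $(f_0,f_1)$ is locally a function of the first $k$ moments of $f_0$ and $f_1$. This holds globally if $\mathcal U$ is the product of a convex set of latent density pairs and a set of measurement systems.*

With a benchmark and no other bridge, the two arm means are all that is identified. The latent variance requires a second bridge. No finite number of bridges identifies a latent quantile effect or the Mann–Whitney effect $\int F_0f_1$, where $F_0$ is the control distribution function. Indeed, their derivatives in $f_1$ are represented by a step function and by $F_0$. Neither is a polynomial of degree at most $k$ throughout an open set of structures.

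### 6.2 The role of completeness

Let $K_ju(x)=\int u(y)q_j(y\mid x)\,d\nu_j(y)$. Call a structure *complete* if, for every interval-valued measurement, $K_j:L^2(\nu_j)\to L^2(\mathcal A)$ and its adjoint are injective. For these measurements, this gives both completeness conditions used by Fu and Green, with any other such measurement as the instrument. Completeness is known to be generic in related settings (Andrews, 2017; see also Canay et al., 2013).

**Proposition 2 (Completeness does not alter the conclusions).** *Complete structures form a dense $G_\delta$ subset of $\Theta$. For a continuous estimand on $\mathcal U$, Theorems 2(i) and 3(ii) remain true when comparability or identification is required only among complete structures.*

In particular, the latent variance is not identified from three complete measurements when $k=1$. The uniqueness statements of Hu and Schennach (2008, Theorem 1) and Guo et al. (2026, Theorem 3.1) therefore need more than injectivity when the latent variable is continuous. The underlying argument uses uniqueness of a spectral decomposition with projections of the form $K\mathbf 1_\Lambda K^{-1}$. That uniqueness theorem requires bounded projections, which injectivity does not supply. Results for finitely many latent classes (Allman et al., 2009) or independent additive errors (Kotlarski, 1967) are unaffected.

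## 7 Semiparametric Efficiency and Estimation

### 7.1 Tangent space and efficiency bound

Let $1\in\mathcal S$ be a benchmark, and let the other bridges be unrestricted smooth functions. Put

$$a(Z)=\frac Z\pi-\frac{1-Z}{1-\pi},\qquad \psi_{\mathrm b}=a(Z)\{Y_1-\mathbb E[Y_1\mid Z]\}.$$

Then $\tau=\mathbb E[a(Z)Y_1]$, and the benchmark difference in means has asymptotic variance $V_{\mathrm b}=\mathbb E\psi_{\mathrm b}^2$.

A *path* is a family $\theta_t\to\theta$ whose observed laws are differentiable in quadratic mean at $t=0$. The tangent space is the closed span of their scores in $\mathcal H_\pi=\{s\in L^2:\mathbb E[s\mid Z]=0\}$. The structures themselves need not be differentiable in $t$.

For square-integrable weights $v_{jl}(W_{jl})=-v_{lj}(W_{jl})$, indexed by pairs in $\mathcal S$, put $\bar v_j=\sum_{l\ne j}v_{jl}$. Define

$$\mathcal V=\Big\{\sum_{j<l}\{\phi_j(Y_j)-\phi_l(Y_l)\}v_{jl}(W_{jl}):\ \mathbb E[\bar v_j\mid Y_j]=0\ \text{ for all } j\in\mathcal S\setminus\{1\}\Big\}.$$

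**Theorem 4 (Efficiency bound of the latent outcome model).** *At every structure $\theta$, the space $\mathcal V$ is closed and the tangent space is $\mathcal H_\pi\cap\mathcal V^\perp$. The efficient influence function for $\tau$ is $\psi_*=\psi_{\mathrm b}-\Pi_{\mathcal V}\psi_{\mathrm b}$, where $\Pi$ denotes orthogonal projection. Let $V_*=\mathbb E\psi_*^2$. For every model $\mathcal U\ni\theta$ and every estimator sequence,*

$$\liminf_{n\to\infty}\ \sup_{\theta'\in\mathcal U}\ n\,\mathbb E_{\theta'}\{\widehat\tau_n-\tau(\theta')\}^2\ \ge\ V_*.\tag{5}$$

*The supremum may be restricted to complete structures.*

Let $V_{\mathrm{NSI}}$ be the variance in Theorem 1 of Fu and Green with the largest conditioning vectors, $W_{1j}$. It is obtained by replacing $\mathcal V$ with the closure of its subspace that uses only pairs $(1,j)$.

**Corollary 3 (The value of additional measurements).**

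*(i) If $k=1$, then $V_*=V_{\mathrm b}$ for every $J$ and every structure.*

*(ii) In general $V_*\le V_{\mathrm{NSI}}$. Equality holds if $k=2$ or the benchmark is binary.*

*(iii) There are structures with $k=J=3$ at which $V_*<V_{\mathrm{NSI}}$.*

Part (i) applies even when the true auxiliary measurements are highly reliable and happen to have bridges. A gain requires assuming those bridges. Part (iii) arises because NSI never uses the benchmark as an instrument for two auxiliaries.

### 7.2 Estimator

For $k=1$, the difference in means attains the bound. For categorical measurements, the bound can be attained without fitting any latent distribution.

**Proposition 3 (Attainment).** *Suppose every measurement is finite-valued. Suppose also that, for each $j\in\mathcal S\setminus\{1\}$, $\mathbb E[u(Y_j)\mid W_{1j}]=0$ implies $u=0$. Let $\widehat p$ maximize the multinomial likelihood over laws that satisfy (3) for some bridges, and let $\widehat\tau$ be the difference in benchmark means under $\widehat p$. Then $\widehat\tau$ is asymptotically linear with influence function $\psi_*$.*

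## 8 Conclusion

Benchmarks and bridges were introduced as one solution to the comparability problem. In the smooth nonparametric model, they account for every comparable estimand and every efficiency gain. Researchers who want comparable results should share items or design items whose bridges are credible. Indicators without bridges improve the efficiency bound only as instruments for those that have them.

The results have limits. Except where stated, they are local, and shape restrictions can still imply inequalities. They do not bound the width of identified sets, which may be small for long batteries (Douglas, 2001; Cui and Xu, 2026), and they do not rule out finite-sample gains. Unbounded measurements, nonsmooth response densities, and exact parametric restrictions fall outside the analysis. We have not proved attainability of $V_*$ for interval-valued measurements when $k\ge2$.

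# Supplementary Information

## A Proofs of the Observable Content

Integrals in $y_j$ are with respect to $\nu_j$. A set subscript on functions or operators denotes a product, as in $\phi_L=\prod_{j\in L}\phi_j(y_j)$. The norm $\|\cdot\|_r$ is the largest absolute value of any derivative of order at most $r$ of any component. By translating $\eta$ and all bridges, we may assume in this section that $0$ is interior to $\mathcal A$.

### A.1 Coordinates

Fix a reference structure with bridges $\phi^0$. Let $R_j$ be the orthogonal projection in $L^2(\nu_j)$ onto $\{1,\phi_j^0\}^\perp$ if $j\in\mathcal S$, and onto $\{1\}^\perp$ otherwise. Let $E_T$ be the space of smooth functions of $y_T$ fixed by $R_T$. Write $E_j=E_{\{j\}}$ and $E_\emptyset=\mathbb R$.

We restrict attention to bridges with $\rho_j=\operatorname{Cov}_{\nu_j}(\phi_j,\phi_j^0)\neq0$. This is an open condition. It holds at $\phi^0$ because bridges are nonconstant. For $j\in\mathcal S$ and $e\in E_j$, put

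$$\beta_j=\frac{\phi_j^0-\int\phi_j^0}{\rho_j},\qquad \alpha_j=1-\beta_j\!\int\!\phi_j,\qquad B_je=e-\beta_j\!\int\!\phi_je.$$

The map $u\mapsto(\int u,\int\phi_ju,R_ju)$ is injective because $\rho_j\ne0$. It sends $\alpha_j$, $\beta_j$, and $B_je$ to $(1,0,0)$, $(0,1,0)$, and $(0,0,e)$. It is therefore an isomorphism onto $\mathbb R^2\times E_j$. For $j\notin\mathcal S$, omit the middle entry and put $\alpha_j=1$, $\beta_j=0$, and $B_je=e$.

Applying these isomorphisms in each variable gives every smooth $p$ a unique expansion

$$p=\sum_T\sum_{L\subseteq\mathcal S\setminus T}(B_Tc_{T,L})\,\beta_L\,\alpha_{(T\cup L)^c},\qquad c_{T,L}(\cdot\mid z)=R_T\!\int\!\phi_L\,p\,d\nu_{T^c}\in E_T.\tag{A.1}$$

Let $\mathcal E$ be the space of arrays with entries $c_{T,\ell}(\cdot\mid z)\in E_T$, for all $T$, all $0\le\ell\le|\mathcal S\setminus T|$, and both $z$. Let $\mathcal X$ be the linear space of smooth $(f_0,f_1,g_1,\dots,g_J)$ with $g_j(\cdot,x)\in E_j$ for every $x$. Define $\mathbf c:\mathcal X\to\mathcal E$ by

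$$\mathbf c(f,g)_{T,\ell}(y_T\mid z)=\int_{\mathcal A}x^\ell f_z(x)\prod_{j\in T}g_j(y_j,x)\,dx.\tag{A.2}$$

Write $\mathcal F=\prod_{j\in\mathcal S}\mathcal F_j$.

**Lemma 1.**

*(a) With $g_j=R_jq_j$, the map $\theta\mapsto(\phi,f,g)$ is a homeomorphism onto an open subset of $\mathcal F\times\{(f,g)\in\mathcal X:\int f_0=\int f_1=1\}$.*

*(b) Equations (3) hold if and only if $c_{T,L}$ depends on $L$ only through $|L|$. The resulting map $(\phi,p)\mapsto(\phi,c)$ is a homeomorphism from compatible pairs onto an open subset of $\mathcal F\times\{c\in\mathcal E:c_{\emptyset,0}=1\}$.*

*(c) In these coordinates, $\theta\mapsto(\phi,p_\theta)$ is $(\phi,f,g)\mapsto(\phi,\mathbf c(f,g))$.*

*(d) The law of $(Z,Y_M)$ is a function of*
$$\chi_M=\big(\phi_j,\ j\in\mathcal S\cap M;\quad c_{T,\ell},\ T\subseteq M,\ \ell\le|(\mathcal S\cap M)\setminus T|\big).$$

*Proof.* (a) The equality constraints on $q_j$ say exactly that $q_j=\alpha_j+x\beta_j+B_jg_j$. Positivity is an open condition.

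(b) Equation (3) says that $\iint(\phi_j-\phi_l)p\,d\nu_jd\nu_l=0$. It implies that $c_{T,L}$ is unchanged when $j\in L$ is exchanged for $l\in\mathcal S\setminus(T\cup L)$. Conversely, apply this double integral to (A.1). A term vanishes unless $j,l\notin T$ and exactly one of $j,l$ belongs to $L$. The remaining terms cancel in pairs. Both formulas in (A.1) are continuous, and positivity is open.

(c) Substitute (1) into (A.1) and use (2).

(d) Integrating (A.1) over $y_j$ removes all terms with $j\in T\cup L$ and replaces $\alpha_j$ by $1$. Do this for each $j\notin M$. ∎

### A.2 Oscillating patterns

**Lemma 2.** *For every $D$ there are functions $w_1,\dots,w_J$ and $\omega_{T,m}$ in $C_c^\infty(0,1)$ such that, for all $T,U\subseteq\{1,\dots,J\}$ and $0\le m,m'\le D$,*

$$\int_0^1t^mw_U\,dt=0\ \text{ if }U\ne\emptyset,\qquad \int_0^1t^{m'}w_U\,\omega_{T,m}\,dt=\mathbf 1\{U=T,\ m'=m\}.$$

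*Proof.* We choose the $w_j$ inductively so that the functions $t^mw_U$ are linearly independent and have integral zero when $U\ne\emptyset$. Let $F$ be the span of those with $U\subseteq\{1,\dots,j-1\}$.

Choose a finite set $X\subset(0,1)$ on which no nonzero element of $F$ vanishes identically. A sufficiently small translate $X'$ is disjoint from $X$ and has the same property. Evaluations at the points of $X\cup X'$ and integrals against a basis of $F$ are linearly independent functionals on $C_c^\infty(0,1)$. Hence some $w_j$ is orthogonal to $F$, equals $0$ on $X$, and equals $1$ on $X'$.

If $u+w_ju'=0$ with $u,u'\in F$, evaluation on $X$ gives $u=0$. Evaluation on $X'$ then gives $u'=0$. This completes the induction. The final functions $t^mw_U$ define independent functionals on $C_c^\infty(0,1)$, so a dual family $\omega_{T,m}$ exists. ∎

### A.3 Exact correction on a short interval

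**Lemma 3.** *Fix $s,d\ge0$ and an element $(\bar f,\bar g)\in\mathcal X$ that is polynomial of degree at most $d$ in $x$. There are $r$ and $K$ with the following property. Suppose $0<h\le1$, $[0,h]\subset\mathcal A$, and $(f,g)\in\mathcal X$ agrees with $(\bar f,\bar g)$ on $[0,h]$. For each $\Delta\in\mathcal E$ with $\|\Delta\|_r\le1$, there is $(f',g')\in\mathcal X$, equal to $(f,g)$ outside $[0,h]$, such that*

$$\mathbf c(f',g')=\mathbf c(f,g)+\Delta,\qquad \|(f',g')-(f,g)\|_s\le Kh^{-(k+s+1)}\|\Delta\|_r^{1/(J+1)}.$$

*Proof.* Put $D=k+(J+1)d$, $N_0=(J+1)(D+2k+4s+4)$, and $r=JN_0$. Constants below do not depend on $h$, $\Delta$, or the index $i$. Write $[x^\ell]P$ for the coefficient of $x^\ell$ in a polynomial $P$.

*Step 1: a triangular system.* Define $\mathsf A:\mathcal E\to\mathcal E$, separately for each $z$, by

$$(\mathsf AG)_{T',\ell'}=\sum_{T\subseteq T'}\ \sum_{\ell\le|\mathcal S\setminus T|}G_{T,\ell}\cdot[x^\ell]\big\{x^{\ell'}\bar g_{T'\setminus T}\big\}.$$

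The terms with $T=T'$ sum to $G_{T',\ell'}$, and all others have $|T|<|T'|$. Thus $\mathsf A-I$ is nilpotent, and $\mathsf A^{-1}$ is bounded in each norm $\|\cdot\|_m$. Put $G=\mathsf A^{-1}\Delta$.

*Step 2: expansion into products.* Expand each entry of $G$ in products of Chebyshev polynomials, using indicators for finite-valued measurements, and apply $R_T$ termwise. List the terms from all entries in one sequence, ordered by their largest degree $n_i$. Term $i$ belongs to an entry $(T_i,\ell_i,z_i)$ and equals $b_i\prod_{j\in T_i}e_{ij}(y_j)$, with $e_{ij}\in E_j$.

We have $n_i\le i\le K(1+n_i)^J$. Substituting a cosine for each rescaled continuous variable and integrating by parts gives $|b_i|\le K_m(1+n_i)^{-m}\|G\|_m$. This bound and Markov's polynomial inequality yield, for all $N$ and $m$,

$$|b_i|\le K_N\,i^{-N}\|\Delta\|_{JN},\qquad \|e_{ij}\|_m\le K_m\,i^{2m}.\tag{A.3}$$

*Step 3: the perturbation.* Let $I_i=[h/(i+1),h/i]$, with length $h_i=h/\{i(i+1)\}$. The variable $t=x/h_i-i$ maps $I_i$ onto $[0,1]$. Using Lemma 2, define

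$$\Omega_i(x)=h_i^{-1}\sum_{m=0}^D\big([x^{\ell_i}]t^m\big)\,\omega_{T_i,m}(t).$$

Expanding a polynomial $P$ of degree at most $D$ in powers of $t$ shows that

$$\int_{I_i}Pw_U(t)\,dx=0\ \ (U\neq\emptyset),\qquad \int_{I_i}Pw_U(t)\,\Omega_i\,dx=\mathbf 1\{U=T_i\}\,[x^{\ell_i}]P.\tag{A.4}$$

Put $\gamma_i=|b_i|^{1/(J+1)}$. For each $i$ with $b_i\neq0$, make two changes on $I_i$:

- add $\gamma_iw_j(t)e_{ij}(y_j)$ to $g_j$ for every $j\in T_i$;
- add $b_i\gamma_i^{-|T_i|}\Omega_i(x)$ to $f_{z_i}$.

*Step 4: smoothness and size.* By (A.3), the $b_i$ are bounded, so $|b_i|\gamma_i^{-|T_i|}\le K\gamma_i$. Also $|[x^{\ell_i}]t^m|\le2^Dh_i^{-k}i^D$ for $m\le D$, and $h_i^{-1}\le2i^2/h$. For every $m$, the $i$th change therefore has $\|\cdot\|_m$-norm at most

$$K_m\,\gamma_i\,h^{-(k+m+1)}\,i^{D+2k+4m+2}.$$

By (A.3), $\gamma_i$ decreases faster than every power of $i$. The changes thus sum in every norm and define $(f',g')\in\mathcal X$. Taking $m=s$ and $N=N_0$ gives the stated bound.

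*Step 5: exactness.* Expand the integrand of entry $(T',\ell',z')$ of (A.2) on $I_i$. Each new term is a polynomial of degree at most $D$ multiplied either by $w_U$ with $U\neq\emptyset$, or by $w_U\Omega_i$. In both cases $U\subseteq T'\cap T_i$. By (A.4), the change in the integral over $I_i$ is

$$\mathbf 1\{z'=z_i,\ T_i\subseteq T'\}\ b_i\prod_{j\in T_i}e_{ij}\cdot[x^{\ell_i}]\big\{x^{\ell'}\bar g_{T'\setminus T_i}\big\}.$$

The intervals have disjoint interiors. Summing over $i$ gives $\mathsf AG=\Delta$. ∎

### A.4 Proof of Theorem 1

We first show that $\mathbf c:\mathcal X\to\mathcal E$ is open. Fix $(f,g)$, an integer $s$, and $\epsilon>0$. Put $d=(J+1)(k+s+2)$. Let $(\bar f,\bar g)$ be the Taylor polynomial of $(f,g)$ of degree $d$ in $x$ at $0$. It belongs to $\mathcal X$. Take $r$ and $K$ from Lemma 3.

Choose a smooth cutoff $\zeta$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define

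$$(f^h,g^h)=(f,g)+\zeta(x/h)\{(\bar f,\bar g)-(f,g)\}.$$

Taylor's theorem gives, as $h\downarrow0$,

$$\|(f^h,g^h)-(f,g)\|_s=O(h^{d+1-s}),\qquad \|\mathbf c(f^h,g^h)-\mathbf c(f,g)\|_r=O(h^{d+1}).$$

The second bound loses no powers of $h$ because its norm involves only derivatives in $y$.

Suppose $\|c'-\mathbf c(f,g)\|_r<h^d$. For small $h$, the array $\Delta=c'-\mathbf c(f^h,g^h)$ satisfies $\|\Delta\|_r\le2h^d\le1$. Lemma 3, applied to $(f^h,g^h)$, gives $(f',g')$ with $\mathbf c(f',g')=c'$ and

$$\|(f',g')-(f,g)\|_s\le O(h^{d+1-s})+2Kh^{-(k+s+1)}h^{k+s+2}=O(h).$$

This is less than $\epsilon$ for small $h$, uniformly in $c'$. Hence $\mathbf c$ is open.

An open map remains open when restricted to the full preimage of a subset, here $\{c_{\emptyset,0}=1\}$. Lemma 1(a)–(c) now gives openness at the reference structure, which was arbitrary. Continuity is immediate from (1). ∎

### A.5 Proof of Proposition 1

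Fix $0<h\le1$ with $[0,h]$ interior to $\mathcal A$, and $\epsilon>0$ with $\epsilon h<\min p$. On $[0,h]$, set $f_z=\epsilon$ and $q_j=1$. Since $\mathcal S=\emptyset$, formula (A.1) identifies $\mathcal E$ with all smooth functions of $(y,z)$. By Lemma 3 with $s=d=0$, there are $r$ and $\delta>0$ such that any smooth function of $\|\cdot\|_r$-norm below $\delta$ can be added to (1). The required change is confined to $[0,h]$ and preserves positivity.

Approximate the positive function $p-\epsilon h$ within $\delta/2$ in this norm by a finite sum $\sum_mb_{mz}\prod_jq_{mj}(y_j)$, with positive weights and smooth positive densities. For this, use Bernstein polynomials on intervals and point masses on finite sets, each mixed slightly with the uniform density.

Assign each $m$ its own interval outside $[0,h]$. There set $q_j=q_{mj}$ and give $f_z$ mass $b_{mz}$. On the gaps, interpolate each $q_j$ by smooth convex combinations. Keep $f_z$ smooth and positive, with so little mass on the gaps that they contribute less than $\delta/2$. Correct the remaining error on $[0,h]$. Then (1) equals $p$, and integrating it gives $\int f_z=1$. ∎

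## B Proofs of Comparability and Identification

### B.1 Proof of Theorem 2

Use the coordinates of Lemma 1 at $\theta\in\mathcal U$. By Theorem 1, the image of $\mathcal U$ contains a neighborhood $\mathcal O$ of $(\phi,c)$ that is a product of open sets, one for each $\phi_j$ and each $c_{T,\ell}$ other than $c_{\emptyset,0}$. Let $\mathcal N$ be its preimage in $\mathcal U$.

By Lemma 1(d), the restriction of $\Gamma$ to $\mathcal N$ is a function of $\chi_M$ for each $M\in\mathcal B$. It therefore defines a function on $\mathcal O$. That function is unchanged when we alter one coordinate that is absent from some $\chi_M$. There are finitely many coordinates, and altering them one at a time stays within $\mathcal O$. Hence $\Gamma$ depends only on the coordinates common to all $\chi_M$. These are $\phi_j$ for $j\in\mathcal S\cap C$, and

$$c_{T,\ell},\qquad T\subseteq C,\quad \ell\le\kappa+|(\mathcal S\cap C)\setminus T|.$$

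Let $m_\ell(y_C\mid z)=p_C(y_C\mid z)\,\mathbb E[\eta^\ell\mid Z=z,Y_C=y_C]$, where $p_C$ is the marginal density. For $L\subseteq(\mathcal S\cap C)\setminus T$,

$$c_{T,\ell+|L|}=R_T\int\phi_L\,m_\ell\,d\nu_{C\setminus T}.$$

The common coordinates are thus functions of the shared bridges and $m_0,\dots,m_\kappa$. This proves (i). Part (ii) follows from (4) with $T=C$. ∎

### B.2 Proof of Corollary 1

The first two claims follow from Theorem 2 with $\kappa=0$. For the last, Proposition 1 lets us regard a comparable $\Gamma$ as a function on all smooth positive $p$. Suppose it is determined by the margin $p_M$ and also by $p_{M'}$.

If $p$ and $p'$ have the same margin on $M\cap M'$, put $p''=p_M\,p'_{M'}/p_{M\cap M'}$. This is a smooth positive density with margins $p_M$ and $p'_{M'}$. Thus $\Gamma(p)=\Gamma(p'')=\Gamma(p')$. Induction over $\mathcal B$ shows that $p_C$ determines $\Gamma$. The converse is immediate. ∎

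### B.3 Proof of Corollary 2

By Theorem 2, on a neighborhood $\mathcal N$ of $\theta$, the estimand is a function of the first $\kappa$ moments in each arm. This settles $\kappa=0$.

Let $\theta'$ be near $\theta$, and let $\lambda$ be an increasing affine map near the identity. The pair $(\lambda\circ\phi',p_{\theta'})$ is compatible, so Theorem 1 realizes it by some $\theta''\in\mathcal N$. The observed laws agree, so $\Gamma(\theta'')=\Gamma(\theta')$. By (4), the first $\kappa$ moments of $\eta$ under $\theta''$ are those of $\lambda(\eta)$ under $\theta'$.

If $\kappa=1$ and $\tau\ne0$, any two nearby pairs of arm means are related by such a $\lambda$. If $\kappa\ge2$, the same holds for nearby moment vectors with equal standardized moments. This proves necessity.

With affine bridges, the effect $\tau_j$ on a bridged $Y_j$ is a positive multiple of $\tau$. The variable $\{Y_j-\mathbb E[Y_j\mid Z=0]\}/|\tau_j|$ has conditional mean $\{\eta-\mathbb E\eta(0)\}/|\tau|$. Products of these variables identify the first $\kappa$ moments of that quantity in each arm. Standardizing proves the converse. ∎

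### B.4 Proof of Theorem 3

(i) Adjoin $K-k$ hypothetical binary measurements, each with a known bridge whose two values lie on opposite sides of $\mathcal A$. Equation (2) determines their response probabilities, which are positive and affine. The enlarged model has coordinates $c_{\emptyset,\ell}=\mathbb E[\eta(z)^\ell]$ for all $\ell\le K$. Those with $\ell>k$ are absent from $\chi_{\{1,\dots,J\}}$. By Theorem 1 and Lemma 1, they can be varied over a neighborhood while all other coordinates are held fixed.

(ii) Adjoin a second copy of the battery, with its own response densities and bridges. Let the enlarged model consist of all $(f,q,\phi,q',\phi')$ such that both $(f,q,\phi)$ and $(f,q',\phi')$ lie in $\mathcal U$. This set is open. The estimand is identified from either copy, so it is comparable with $C=\emptyset$ and $\kappa=k$. Apply Theorem 2 at $(f,q,\phi,q,\phi)$ to obtain the local claim.

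Under the product condition, the density pairs with given first $k$ moments form a convex set. The estimand is locally constant on that set, hence constant. ∎

### B.5 Proof of Proposition 2

*Genericity.* Completeness means that each relevant $K_j$ and $K_j^*$ has dense range. For a smooth target $e$ and $\delta>0$, the structures for which a given range comes within $\delta$ of $e$ form an open set. Countably many such sets intersect in the complete structures. Since $\Theta$ is Polish, it suffices to show that each is dense.

Approximating $g_j$ by a polynomial in $x$, we may assume that $K_j$ has finite rank. For a target $e(x)$, choose a nonzero $u\in E_j$ with $K_ju=0$. Adding $\epsilon u(y)e(x)$ to $q_j$ puts $e$ in the range of $K_j$.

For a target $e(y)$, choose a polynomial $b_0$ with $\int b_0=\int e$ and, if $j\in\mathcal S$, with $\int xb_0=\int\phi_je$. Then $e'=e-K_j^*b_0\in E_j$. Choose a polynomial $b_1\perp b_0$ of unit norm with $K_j^*b_1=0$. After adding $\epsilon e'(y)b_1(x)$ to $q_j$, the adjoint maps $b_0+b_1/\epsilon$ to $e$. Both changes preserve Assumptions 1 and 2 for small $\epsilon$.

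*Transfer.* Work in the coordinates of Lemma 1, where $\chi_M$ is an open continuous map between Polish spaces. For an open set $U$ of structures, we claim that the image of its complete members is comeager in $\chi_M(U)$.

That image is analytic, so it has the Baire property (Kechris, 1995, Theorem 21.6). If the claim failed, it would be meager in some nonempty open $V\subseteq\chi_M(U)$. Preimages of meager sets under open continuous maps are meager. The complete structures would then be meager in the nonempty open set $U\cap\chi_M^{-1}(V)$, a contradiction.

Now suppose $\chi_M(\theta')=\chi_M(\theta'')$ but $\Gamma(\theta')\ne\Gamma(\theta'')$. By continuity, there are neighborhoods $U'$ and $U''$ on which $\Gamma$ takes disjoint sets of values. The images of their complete members are both comeager in $\chi_M(U')\cap\chi_M(U'')$, so they intersect. This contradicts identification among complete structures.

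Hence $\Gamma$ is a function of $\chi_M$, which is all that Section B.1 uses. The argument for Theorem 3(ii) also applies, because a doubled structure is complete exactly when both copies are. ∎

## C Technical Details for Efficiency and Estimation

### C.1 Proof of Theorem 4

*Step 1: $\mathcal V$ is orthogonal to all scores.* For arbitrary square-integrable weights, let

$$\psi=\sum_{j<l}(\phi_j-\phi_l)v_{jl}=\sum_j\phi_j\bar v_j.\tag{C.1}$$

By (3), $\psi\in\mathcal H_\pi$. Along a path with score $s$, the densities converge uniformly, so $(p_t-p)/t\to sp$ in $L^2$. Applying (3) at $\theta_t$ gives

$$0=\mathbb E_t\Big[\sum_j\phi_{jt}\bar v_j\Big]=t\,\mathbb E[\psi s]+\sum_{j\ne1}\mathbb E[(\phi_{jt}-\phi_j)\bar v_j]+o(t).\tag{C.2}$$

Here replacing $\mathbb E_t$ by $\mathbb E$ in the last sum costs $O(t)\max_j\|\phi_{jt}-\phi_j\|_0=o(t)$. If $\psi\in\mathcal V$, that sum vanishes, and $\mathbb E[\psi s]=0$.

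*Step 2: a linear space of scores.* Take $\theta$ as the reference structure. Consider coordinate lines $(\phi+t\dot\phi,c+t\dot c)$ with $\dot\phi_1=0$ and $\dot c_{\emptyset,0}=0$. By (A.1), they give positive densities that are smooth in $t$ near zero. By Theorem 1, these are generated by structures $\theta_t\to\theta$. Their scores form a linear space $\mathcal T_0$.

*Step 3: $\mathcal H_\pi\cap\mathcal T_0^\perp\subseteq\mathcal V$.* Take $\psi\in\mathcal H_\pi\cap\mathcal T_0^\perp$. Decomposing in each variable, write

$$\psi=\sum_T\sum_{L\subseteq\mathcal S\setminus T}\psi_{T,L}(Z,Y_T)\,\phi_L,$$

with $\psi_{T,L}(z,\cdot)$ in the $L^2$ closure of $E_T$. At the reference structure, $B_j$ is the identity, and $(\alpha_j,\beta_j)$ is the basis of $\operatorname{span}\{1,\phi_j\}$ dual to $(1,\phi_j)$. For a line with $\dot\phi=0$, we therefore have

$$0=\mathbb E[\psi s]=\sum_zP(Z=z)\sum_{T,L}\int\psi_{T,L}\,\dot c_{T,|L|}\,d\nu_T.$$

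Since $\dot c$ is arbitrary, $\sum_{|L|=\ell}\psi_{T,L}=0$ whenever $(T,\ell)\ne(\emptyset,0)$.

Any two subsets of $\mathcal S\setminus T$ of equal size are connected by single exchanges. If $L'$ replaces $j\in L$ by $l$, then $\phi_L-\phi_{L'}=(\phi_j-\phi_l)\phi_{L\cap L'}$. Telescoping shows that $\psi-\psi_{\emptyset,\emptyset}(Z)$ has the form (C.1). The condition $\mathbb E[\psi\mid Z]=0$ forces $\psi_{\emptyset,\emptyset}=0$.

Apply (C.2) to lines with arbitrary smooth $\dot\phi_j$. It gives $\mathbb E[\bar v_j\mid Y_j]=0$ for $j\ne1$, and this holds for *every* representation (C.1) of $\psi$. Thus $\psi\in\mathcal V$.

*Step 4: conclusion.* Steps 1 and 3 give $\mathcal V=\mathcal H_\pi\cap\mathcal T_0^\perp$, which is closed. They also show that the tangent space is $\overline{\mathcal T_0}$. The derivative of $\tau$ along a score $s$ is $\mathbb E[\psi_{\mathrm b}s]$, so $\psi_*$ is the efficient influence function.

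For a nonzero $s\in\mathcal T_0$, the corresponding path lies in $\mathcal U$ for small $t$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the left side of (5) below by $\mathbb E[\psi_{\mathrm b}s]^2/\mathbb E[s^2]$. The supremum over $s$ is $V_*$. Finally, the risk is lower semicontinuous in $\theta'$ by Fatou's lemma. Its supremum over $\mathcal U$ therefore equals its supremum over the dense set of complete structures. ∎

### C.2 Proof of Corollary 3

(i) There are no pairs, so $\mathcal V=\{0\}$.

(ii) The inequality follows from inclusion of the spaces. They coincide when $k=2$. If $Y_1$ is binary and $j,l\neq1$, write $v_{jl}=A+Y_1B$, where $A$ and $B$ do not involve $Y_1$, $Y_j$, or $Y_l$. Then

$$(\phi_j-\phi_l)(A+Y_1B)=(Y_1-\phi_l)(A+\phi_jB)-(Y_1-\phi_j)(A+\phi_lB).$$

Every element of $\mathcal V$ thus has a representation using only pairs $(1,j)$. By Step 3 above, that representation satisfies the constraints.

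(iii) Let $\mathcal A=[-1,1]$ and $f_0=f_1$, so that $Z$ is independent of the measurements. For $j=2,3$, let $Y_j$ be binary with $X_j=\phi_j(Y_j)\in\{-j,j\}$. Let $Y_1\in\{\pm2,\pm3\}$ have density

$$q_1(y\mid x)=1+\tfrac{2}{13}xy+\epsilon u(y)g(x).$$

Here $u\ne0$ is orthogonal to $1,y,y^2$, the function $g$ is smooth, and $\epsilon$ is small.

The NSI influence function $\psi_{\mathrm N}$ is affine in $Y_1$. It does not depend on $\epsilon$ or $g$, because its projection problem involves $q_1$ only through the first two conditional moments. Write

$$\mathbb E[a(Z)\psi_{\mathrm N}\mid Y_1,Y_2,Y_3]=A(X_2,X_3)+Y_1B(X_2,X_3).$$

Suppose $V_*=V_{\mathrm{NSI}}$ at all these structures. Then $\psi_{\mathrm N}\perp\mathcal V$, and $\mathcal V$ contains $a(Z)(X_2-X_3)w(Y_1)$ for every $w$. Differentiate this orthogonality relation in $\epsilon$. Since $g$ and $w$ are arbitrary, and $u$ and $yu$ are linearly independent,

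$$\mathbb E[A\cdot(X_2-X_3)\mid\eta]=\mathbb E[B\cdot(X_2-X_3)\mid\eta]=0.$$

For $A=A_0+A_2X_2+A_3X_3+A_4X_2X_3$, the first expression is $A_2(4-\eta^2)-A_3(9-\eta^2)-5A_4\eta$. It vanishes only if $A$ is constant. Likewise, $B$ is constant.

Orthogonality to $a(Z)(Y_1-X_2)\in\mathcal V$ gives $B\,\mathbb E\operatorname{Var}(Y_1\mid\eta)=0$, so $B=0$. Consequently $V_{\mathrm{NSI}}=\mathbb E[\psi_{\mathrm N}\psi_{\mathrm b}]=0$. But $V_*>0$, because $\tau$ has nonzero derivative along the line that moves $c_{\emptyset,1}$ in one arm. This is a contradiction. ∎

### C.3 Proof of Proposition 3

The coordinates $(\phi,c)$ are now finite-dimensional, and (A.1) is a smooth map from them to cell probabilities. By the rank condition, the least-squares solution of the equations for the pairs $(1,j)$ is smooth in $p$ near the truth. It recovers $\phi$ at compatible laws, and (A.1) then recovers $c$. The parameterization thus has a smooth left inverse. It has nonsingular Fisher information and covers all nearby compatible laws.

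Any law with likelihood at least that of the truth approaches the truth, since its Kullback–Leibler divergence from the empirical law is no larger. A maximizer therefore exists with probability tending to one and is consistent. In a smooth parametric model with nonsingular information, a consistent maximum likelihood estimator is asymptotically linear and efficient (van der Vaart, 1998, Theorem 5.39). The score space here is $\mathcal T_0$, so $\widehat\tau$ has influence function $\Pi_{\mathcal T_0}\psi_{\mathrm b}=\psi_*$. ∎
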